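# The Breakdown Point of Heavy-Tailed Linear Regression in Nearly Linear Time

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask what fraction of outliers linear regression can tolerate given $\tilde O(d)$ samples and nearly linear time. Let the covariates be L4-L2 hypercontractive with constant $\tau\ge3$ and have condition number at most $\kappa$. When outliers are added to the sample, the answer is exactly
$$\eta^*=\frac1{1+\max\{\tau,\ \kappa\rho(\tau)\}},\qquad \rho(\tau)=1+\frac{\tau-3+\sqrt{(\tau-1)(\tau-3)}}{3+\sqrt3}.$$
That is, for fixed $\tau$, $\kappa$ and outlier fraction $\eta$:

1. Below $\eta^*$, a nearly linear time estimator attains error proportional to the noise level from $O(d\log d)$ samples.
2. Above $\eta^*$, no efficient statistical query algorithm with the accuracy of $d^{2-c}$ samples improves on the estimate $0$.

We also determine the threshold when the adversary replaces samples. We do so for every class of designs defined by a closed convex condition on standardized one-dimensional marginals, and one algorithm attains all of these thresholds. For hypercontractive designs, earlier estimators with these resources required $\eta\le c/\kappa^2$ for an unspecified small $c$.

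## 1 Introduction

One bad observation can move a least-squares fit arbitrarily far. For this reason regression estimators have long been compared by their *breakdown point*, the largest fraction of outliers under which their error stays bounded. The classical estimators with the best breakdown points, such as least median of squares [Rou84], are not known to be computable efficiently in high dimension.

Cherapanamjeri et al. [CAT+20] showed that robustness is compatible with essentially minimal resources. In the model $Y=\langle X,w^*\rangle+\epsilon$ with $X\in\mathbb R^d$ hypercontractive, their estimator uses $\tilde O(d)$ samples and nearly linear time, and it needs no sum-of-squares certificate for the moments of $X$. It assumes that the outlier fraction $\eta$ is at most a small constant times $\kappa^{-2}$. We ask what the correct condition is:

*What is the exact breakdown point attainable with these resources, and how does it depend on the tails of the design?*

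The answer comes from putting a price on each clean point. Suppose the current estimate is wrong in a direction $v$. Consider a clean point whose coordinate along $v$ is $t$ and whose other coordinates have mean square $s$. Its residual reveals $t$, and in units of $\sqrt s$ it sits at $a=t/\sqrt s$. To hide it, the adversary adds points with the same residual until the coordinate along $v$ has mean $0$ and variance $1$. By Cantelli's inequality the cheapest way is to place mass $a^2$ at $-1/a$. So **hiding the point costs $t^2/s$ outliers**. We show that fast recovery is possible exactly when $w^*$ is identifiable and the adversary cannot pay this price for the points it leaves in the sample.

Our algorithm follows the robust gradient framework of [CAT+20], with new weights. A point with residual $r_i$ receives weight $1/(s_i+r_i^2)$, where $s_i\approx X_i^\top MX_i$ and the matrix $M$ is learned online. An exact identity relates the resulting gradient to the total price, so no constant factor is lost.

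It is essential that $M$ has only small eigenvalues. Gaussian rounding, which [CAT+20] use for concentration, then shows that the pair $(t,s)$ of any design can be imitated by a design that is conditionally Gaussian outside one direction. For such designs we prove the matching lower bound.

### 1.1 Related work

For mean estimation, efficient algorithms attain the optimal breakdown point $1/2$ [ZJS20, HLZ20]. For regression, the statistical breakdown point is classically governed by the mass the design places on a hyperplane [Rou84, MC96], and part 3 of Theorem 4 is a version of that fact. Sum-of-squares estimators [KKM18, BP21] avoid any dependence on $\kappa$, but use certifiable moments and at least quadratically many samples. Jambulapati et al. [JLST21] relaxed the condition of [CAT+20] to $\eta\le c/\kappa$, using about $d^2$ samples.

We borrow several tools:

- Filtering the covariates first is due to [PJL20].
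- Online learning over matrices with capped eigenvalues goes back to [WK08], and was used for list-decodable mean estimation in [CMY20, DKK+21].
- Descent along random directions of a low-dimensional subspace appears in [LL18].
- The Gaussian rounding in [CAT+20] builds on [DL22].
- Our lower bound uses the hidden direction method [FGR+17, DKS17], with an outlier rate that depends on the label as in [DKS19].

**Recent work.** The closest work is by Adil et al. [ABCS26], on Gaussian designs. They tolerate $\eta\le c/\kappa$ with $\tilde O(d/\eta^4)$ samples. For $\eta\ge C/\kappa$ they give a low-degree lower bound up to about $\min\{d\eta^2\kappa^2,\eta^2d^2\}$ samples, which is linear in $d$ for fixed $\kappa$. We locate the threshold exactly, for general tails, and our lower bound reaches $d^{2-c}$ samples as soon as it is crossed.

### 1.2 Notation

We write $\Sigma=\mathbb E[XX^\top]$, $\|\cdot\|$ for Euclidean and spectral norms, and $\lambda_k$ for the $k$th largest eigenvalue. The letter $g$ denotes an independent standard Gaussian. For a random variable $Z\in[0,\infty]$, its mean after deleting the top $\delta$ fraction is
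$$\mathsf T_\delta[Z]=\min_{\mathbb P(\mathcal E)\ge1-\delta}\mathbb E[Z;\mathcal E]=\sup_{\lambda\ge0}\big\{\mathbb E\min(Z,\lambda)-\delta\lambda\big\}.$$
The event $\mathcal E$ may use extra randomness. Both expressions equal $\int_0^\infty(\mathbb P(Z>x)-\delta)_+\,dx$. We set $0/0=0$ and $x/0=\infty$ for $x>0$.

## 2 Main Results

**Definition 1.** A sample is *$(\delta,\beta)$-corrupted* if an adversary inspects $n$ i.i.d. points, deletes at most $\delta n$ of them, and inserts at most $\beta n$ arbitrary points. We call it *$\eta$-corrupted* if $\delta=\beta=\eta$, which covers the model of [CAT+20]. We call it *$\eta$-augmented* if $\delta=0$ and $\beta=\eta/(1-\eta)$.

A *shape class* $\mathcal C$ is a convex, weakly closed set of laws on $\mathbb R$, each with second moment $1$. The main example is $\mathcal C_\tau$, the laws with fourth moment at most $\tau$. A bound on any moment of order above $2$, or on the sub-Gaussian norm, also defines a shape class.

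**Assumption 2.** The model $Y=\langle X,w^*\rangle+\epsilon$ satisfies:

1. $I/\kappa\preceq\Sigma\preceq I$.
2. For every unit $v$, the law of $\langle v,\Sigma^{-1/2}X\rangle$ lies in $\mathcal C$.
3. $\mathbb E[\epsilon^2]\le\sigma^2$.

For $\mathcal C_\tau$ this is the heavy-tailed assumption of [CAT+20], without boundedness of $X$ or independence of $\epsilon$. Our lower bounds use independent Gaussian noise.

**Definition 3.** A pair of real random variables $(t,s)$ with $s\ge0$ is *admissible* if the law of $t\cos\varphi+\sqrt s\,g\sin\varphi$ lies in $\mathcal C$ for every $\varphi$. We assume that such a pair exists. Taking infima over admissible pairs, put
$$p=\inf\mathbb P(t\ne0),\qquad H_\delta=\inf\mathsf T_\delta[t^2/s],$$
$$\eta_{\rm stat}=p/2,\qquad\eta_{\rm comp}=\sup\{\eta:H_\eta>\kappa\eta\}.$$

These quantities do not involve the dimension.

A statistical query (SQ) algorithm sees the corrupted distribution only through expectations of $[-1,1]$-valued functions, each answered up to a tolerance. Tolerance $N^{-1/2}$ corresponds to $N$ samples. In the $\eta$-corrupted model this distribution is within total variation distance $\eta$ of the clean law. In the $\eta$-augmented model it dominates $1-\eta$ times the clean law.

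We call the problem *SQ-hard* if the following holds for every $c\in(0,1/4)$, all large $d$, and all $0<\sigma\le R\le\sigma d^c$. Any algorithm making at most $\exp(d^c/9)$ queries of tolerance $d^{-1+2c}$ has, on some instance with $\|w^*\|=R$, error at least $R$ with probability at least $0.4$.

**Theorem 4.** *Fix $\mathcal C,\kappa,\eta$, let $d$ be large, and consider $\eta$-corrupted samples under Assumption 2. Implicit constants depend only on $\mathcal C,\kappa,\eta$.*

1. *Let $\eta<\min\{\eta_{\rm stat},\eta_{\rm comp}\}$. There is an algorithm that, given $J\ge1$ and $n=O(d\log d)$ samples, runs in time $\tilde O(Jnd)$ and with probability at least $0.8$ returns $\hat w$ with*
$$\|\hat w-w^*\|\le O(\sigma+2^{-J}\|w^*\|).$$
2. *If $\eta>\eta_{\rm comp}$, the problem is SQ-hard.*
3. *If $\eta<\eta_{\rm stat}$, an inefficient estimator attains error $O(\sigma)$ with probability $0.8$ from $O(d\log d)$ samples. If $\eta>\eta_{\rm stat}$, then for every $R$ and all large $n$, every estimator has error at least $R$ with probability at least $0.4$ on some instance.*

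We next evaluate the thresholds for hypercontractive designs.

**Theorem 5.** *Let $\mathcal C=\mathcal C_\tau$ with $\tau\ge3$, and let $\rho=\rho(\tau)$ be as in the abstract.*

1. *For $\eta$-augmented samples, Theorem 4 holds with the thresholds*
$$\eta_{\rm stat}=\frac1{1+\tau},\qquad\eta_{\rm comp}=\frac1{1+\kappa\rho}.$$
2. *For $\eta$-corrupted samples, $\eta_{\rm stat}=1/(2\tau)$ and*
$$\frac1{\rho(\sqrt\kappa+\sqrt3)^2}\le\eta_{\rm comp}\le\frac1{1+\kappa\rho}.$$
*When $\tau=3$, we have exactly $\eta_{\rm comp}=1/(\kappa+2+\sqrt{2\kappa+1})$.*

Thus in both models $\eta_{\rm comp}\sim1/(\kappa\rho(\tau))$ as $\kappa$ grows, uniformly in $\tau$.

**Remark.** The constant in our running time is large. It is exponential in a parameter $k$ that grows as $\eta$ approaches the threshold, and we obtain $k$ by compactness. Giving up a factor of at most $15$ in $\eta$ makes every dependence polynomial.

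**Corollary 6.** *For $\mathcal C_\tau$, $d\ge4$ and $\eta\le1/(5\kappa\tau)$, part 1 of Theorem 4 holds with all constants polynomial in $\kappa\tau$.*

## 3 Algorithm

The algorithm has a guarantee for each individual design, with no reference to a shape class. Define
$$\mathcal M_k=\{M:0\preceq M\preceq I/k,\ \operatorname{tr}M=1\},\qquad q_\gamma(t,s)=\frac{\min(t^2,1/\gamma)}{s+\gamma}.$$

**Definition 7.** The design $X$ is *$(\delta,\beta,k,\gamma)$-regular* if $d\ge4k$, $\Sigma\preceq I$, and for all unit $v$ and all $M\in\mathcal M_k$,
$$\mathbb P(|\langle v,X\rangle|\ge\gamma)\ge\delta+\beta+\gamma,\tag{R1}$$
$$\mathsf T_\delta\big[q_\gamma(\langle v,X\rangle,X^\top MX)\big]\ge\beta+\gamma.\tag{R2}$$

By (R1), $\beta+\gamma\le1$, so the input has at most $2n$ points.

**Theorem 8.** *Let $X$ be $(\delta,\beta,k,\gamma)$-regular, $\mathbb E\epsilon^2\le\sigma^2$, and $n\ge\mathrm{poly}(k/\gamma)\,d\log d$. On a $(\delta,\beta)$-corrupted sample, Algorithm 1 has error at most $\mathrm{poly}(1/\gamma)(\sigma+2^{-J}\|w^*\|)$ with probability at least $0.8$. It runs in time $e^{\mathrm{poly}(k/\gamma)}\tilde O(Jnd)$, and in time $\mathrm{poly}(1/\gamma)\tilde O(Jnd)$ if $k=1$.*

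We use the parameters
$$\xi=\frac{\gamma^3}{40},\quad B=\frac2{\xi\gamma},\quad\alpha=\frac\xi{3B^2},\quad N=\Big\lceil\frac{2\log d+1}{\alpha\xi}\Big\rceil,\quad c_0=\frac1{20B^2\sqrt k}.$$
Let $m$ be the least integer with $(1-c_0^2/2)^m\le1/(8B^2)$. Let $\pi_0=20^{-m}$ if $k>1$, and $\pi_0=1/2$ if $k=1$.

As in [CAT+20], one primitive is a packing program:
$$\max\sum_i\omega_i\quad\text{subject to}\quad0\le\omega_i\le1,\quad\sum_i\omega_iX_iX_i^\top\preceq\frac n\xi I.\tag{Pack}$$
A feasible point with at least $1-\xi$ times the optimal value can be found with probability $0.9$ in time $\tilde O(nd/\xi^6)$ ([PTZ12, CDG19]; see [CAT+20, Appendix E]).

**Algorithm 1: Robust Linear Regression**

1. Discard the points with $\|X_i\|^2>d/\xi$. Solve (Pack) on the rest and keep $U=\{i:\omega_i\ge1/2\}$.
2. Let $Q(w)$ be the $\lceil(\beta+\gamma/4)n\rceil$th largest value of $|\langle w,X_i\rangle-Y_i|$ over $i\in U$.
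3. Set $w=0$. Repeat $\lceil100J/\pi_0\rceil$ times, stopping if $Q(w)=0$:
   - Set $w'=w$ and $\theta=2BQ(w)$.
   - Do $m$ times: get $z$ from Algorithm 2 on $(w',\theta)$, then set $w'\leftarrow w'-c_0\theta z$ and $\theta\leftarrow(1-c_0^2/2)\theta$.
   - If $Q(w')<Q(w)$, set $w\leftarrow w'$.
4. Return $w$.

Let $f(x)=\log(1+e^x)$, so that $f'$ is the logistic function.

**Algorithm 2: Direction Estimation**, on input $(w,\theta)$

1. Set $r_i=(\langle w,X_i\rangle-Y_i)/\theta$ and $K_0=0$.
2. For $j=0,\dots,N-1$:
   - Find $\mu_j$ such that $F_j=f'(K_j-\mu_jI)$ has trace in $[k,(1+\xi)k]$. Put $M_j=F_j/\operatorname{tr}F_j\in\mathcal M_k$.
   - Compute scores $s_i$ with $1\le s_i/(\gamma+X_i^\top M_jX_i)\le1+\xi$.
   - Set
$$G_j=\frac1n\sum_{i\in U}\frac{r_iX_i}{s_i+r_i^2},\qquad A_j=\frac1n\sum_{i\in U}\frac{r_i^2X_iX_i^\top}{s_i(s_i+r_i^2)},\qquad K_{j+1}=K_j+\alpha A_j.$$
3. Form $F_N$ from $K_N$ in the same way, and let $\bar G$ be the average of the $G_j$.
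4. If $k=1$, set $z=\bar G$. Otherwise draw $z\sim\mathcal N(0,\bar G\bar G^\top+F_N)$. Return $z/\|z\|$, or any unit vector if $z=0$.

No $d\times d$ matrix is formed explicitly. Appendix C gives the implementation.

## 4 Analysis under Deterministic Assumptions

**Assumption 9.** Let $S$ be the set of clean points in $U$. Then $|U\setminus S|\le\beta n$, and:

1. $\frac1n\sum_UX_iX_i^\top\preceq\gamma BI$ and $\frac1n\sum_S\epsilon_i^2\le100\sigma^2$.
2. For every unit $v$, at least $(\beta+\gamma/2)n$ points of $S$ have $|\langle v,X_i\rangle|\ge\gamma$.
3. For every unit $v$ and $M\in\mathcal M_k$, $\ \frac1n\sum_Sq_\gamma(\langle v,X_i\rangle,X_i^\top MX_i)\ge\beta+\gamma/2$.

We assume this throughout the section and verify it in Section 5.

### 4.1 Direction estimation

For round $j$, let $\ell_j=\frac1n\sum_Ur_i^2/(s_i+r_i^2)\in[0,2]$. Bars denote averages over the $N$ rounds. Since $s_i\ge\gamma$, item 1 and Cauchy–Schwarz give $0\preceq A_j\preceq BI$ and $\|G_j\|\le B$.

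Put $\Delta=(w-w^*)/\theta$. Call the input $(w,\theta)$ *calibrated* if $1-\xi\le\|\Delta\|\le1$ and $\theta\ge30\sigma/\gamma$.

**Lemma 10.** *On a calibrated input, every round satisfies*
$$2\langle G_j,\Delta\rangle+\Delta^\top A_j\Delta-\ell_j\ge\gamma/4.$$

*Proof.* For $s>0$ and real $r,t$,
$$\frac{2rt}{s+r^2}+\frac{r^2(t^2-s)}{s(s+r^2)}\;=\;\frac{(s+rt)^2}{s(s+r^2)}-1\;=\;\frac{t^2}s-\frac{(t-r)^2}{s+r^2}.\tag{1}$$
The first equality is an expansion. The second follows from $(s+rt)^2+s(t-r)^2=(s+t^2)(s+r^2)$.

Take $t_i=\langle\Delta,X_i\rangle$. Summing the left side of (1) over $U$ and dividing by $n$ gives the quantity in the lemma. By the middle expression, each outlier contributes at least $-1$, wherever it lies. For clean points we use the last expression, with $t_i-r_i=\epsilon_i/\theta$. Applying item 3 to $\Delta/\|\Delta\|$ and $M_j$, the total is at least
$$-\beta+\frac{(1-\xi)^2}{1+\xi}\Big(\beta+\frac\gamma2\Big)-\frac{100\sigma^2}{\gamma\theta^2}\ \ge\ \frac\gamma2-3\xi-\frac\gamma9\ \ge\ \frac\gamma4.\qquad\square$$

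The next lemma shows that $\bar\ell$ cancels the quadratic term, up to a matrix of bounded trace.

**Lemma 11.** *We have $\bar A\preceq(\bar\ell+4\xi)I+2BF_N$. If $k=1$, then $\bar A\preceq(\bar\ell+4\xi)I$.*

*Proof.* Let $\Psi(K)=\min_\mu\{k\mu+\operatorname{tr}f(K-\mu I)\}$. Since $f(x)\ge\max(x,0)$, we have $\Psi(K)\ge k\lambda_k(K)$. Taking $\mu=\log d$ gives $\Psi(0)\le k(\log d+1)$.

Let $\mu^*$ be the minimizer for $K_j$, and put $K=K_j-\mu^*I$. Then $\operatorname{tr}f'(K)=k$, so $\mu^*\ge\mu_j$ and $f'(K)\preceq F_j$. Because $s_i\ge X_i^\top M_jX_i$, we have $\langle M_j,A_j\rangle\le\ell_j$. Hence
$$\langle f'(K),A_j\rangle\le(1+\xi)k\ell_j\le k(\ell_j+2\xi).$$

Let $D=\alpha A_j$, so $\|D\|\le\alpha B\le1$, and let $x\in[0,1]$. In an eigenbasis of $K+xD$ with eigenvalues $\lambda_a$,
$$\frac{d^2}{dx^2}\operatorname{tr}f(K+xD)=\sum_{a,b}\frac{f'(\lambda_a)-f'(\lambda_b)}{\lambda_a-\lambda_b}D_{ab}^2\le2\|D\|^2\operatorname{tr}f'(K+xD)\le2ek\alpha^2B^2.$$
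The quotient means $f''(\lambda_a)$ at ties. It is at most $f'(\lambda_a)+f'(\lambda_b)$ because $0\le f''\le f'$. The last step uses $f'(y+1)\le ef'(y)$.

Taylor's theorem now gives $\Psi(K_{j+1})\le\Psi(K_j)+\alpha k(\ell_j+3\xi)$. Summing over $j$ and using the choice of $N$,
$$\lambda_k(K_N)+\log d\le\alpha N(\bar\ell+4\xi).$$
Since $K_N=\alpha N\bar A$, this proves the claim for $k=1$.

In general, $\mu_N\le\lambda_k(K_N)+\log d$, as otherwise $\operatorname{tr}F_N<(k-1)+1$. So on each eigenvector of $\bar A$ with eigenvalue above $\bar\ell+4\xi$, the eigenvalue of $F_N$ is at least $1/2$. The claim follows from $\bar A\preceq BI$. $\square$

**Lemma 12.** *On a calibrated input, the output of Algorithm 2 has inner product at least $c_0$ with $\Delta$ with probability at least $1/20$. If $k=1$, the probability is at least $1-1/n$.*

*Proof.* The computations succeed with probability $1-1/n$ by Lemma 18. If $k=1$, Lemmas 10 and 11 give $\langle\bar G,\Delta\rangle\ge\gamma/16$, which suffices because $\|\bar G\|\le B$.

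For general $k$ they give
$$2\langle\bar G,\Delta\rangle+2B\,\Delta^\top F_N\Delta\ge\gamma/8.$$
One of the two terms is at least $\gamma/16$, so $\langle\bar G,\Delta\rangle^2+\Delta^\top F_N\Delta\ge B^{-2}$. Allowing for the error in Lemma 18, $\langle z,\Delta\rangle$ is a centered Gaussian with standard deviation at least $1/(2B)$, and $\mathbb E\|z\|^2\le B^2+3k$. With probability at least $0.15-0.05$, both $\langle z,\Delta\rangle\ge1/(2B)$ and $\|z\|^2\le20(B^2+3k)$ hold. Then $\langle z,\Delta\rangle/\|z\|\ge c_0$. $\square$

### 4.2 Descent

The loss $Q$ measures the error only up to a constant factor. This is why the algorithm takes $m$ steps between comparisons.

**Lemma 13.** *For every $w$, the error $e=\|w-w^*\|$ satisfies $Q(w)\le B(e+\sigma)$ and $e\le B(Q(w)+\sigma)$.*

*Proof.* At least $\gamma n/4$ clean points have residual at least $Q(w)$. By item 1, $\gamma Q(w)^2/4\le2\gamma Be^2+200\sigma^2$.

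Conversely, at most $\gamma n/4$ clean points have $|\epsilon_i|>20\sigma/\sqrt\gamma$. By item 2, $Q(w)\ge\gamma e-20\sigma/\sqrt\gamma$. Both claims follow from $B=80/\gamma^4$. $\square$

**Lemma 14.** *With probability at least $0.99$, Algorithm 1 returns $w$ with $Q(w)\le\max\{120B\sigma/\gamma,\ 2^{-J}Q(0)\}$.*

*Proof.* Consider a repetition that starts with $Q(w)>120B\sigma/\gamma$. Initially $\|w'-w^*\|\le\theta$ by Lemma 13. Every $\theta$ passed to Algorithm 2 is at least $Q(w)/(4B)\ge30\sigma/\gamma$. We check when a step preserves the invariant $\|w'-w^*\|\le\theta$.

- If the distance is below $(1-\xi)\theta$, any step preserves it, because $c_0\le\xi/2$.
- Otherwise the input is calibrated. On the event of Lemma 12, the new squared distance is at most $(1-2c_0^2+c_0^2)\theta^2$, so it is preserved again.

With probability at least $\pi_0$ the invariant survives all $m$ steps. In that case $\|w'-w^*\|\le Q(w)/(4B)$, and Lemma 13 gives $Q(w')\le Q(w)/2$.

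The value $Q(w)$ never increases. So the expected number of repetitions needed to reach the stated bound is at most $J/\pi_0$, and Markov's inequality finishes the proof. $\square$

## 5 Concentration

We first pass from regularity of the design to the deterministic conditions.

**Lemma 15.** *Under the hypotheses of Theorem 8, Assumption 9 holds with probability at least $0.85$. Items 1 and 2 do not need (R2).*

*Proof.* Let $X'=X\mathbf 1\{\|X\|^2\le d/\xi\}$, so $\mathbb P(X'\ne X)\le\xi$. Each of the following holds for the $n$ original clean points with probability at least $0.99$.

(a) $\frac1n\sum\epsilon_i^2\le100\sigma^2$, by Markov's inequality.

(b) At most $2\xi n$ points are truncated and $\sum X_i'X_i'^\top\preceq2nI$, by the scalar and matrix Chernoff bounds [Tro15].

(c) All sets $\{x:|\langle v,x\rangle|\ge\gamma\}$ have empirical measure within $\xi$ of their probability, since they form a class of VC dimension $O(d)$.

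(d) $\frac1n\sum h(X_i')\ge\mathbb Eh(X')-\xi$ for every function
$$h(x)=\min\{q_\gamma(\langle v,x\rangle,x^\top Mx),\lambda\},\qquad\|v\|=1,\ M\in\mathcal M_k,\ 0\le\lambda\le\gamma^{-2}.$$

For (d), note that $h$ is a $\mathrm{poly}(1/\gamma)$-Lipschitz function of $(\langle v,x\rangle,x^\top Mx,\lambda)$. The vector contraction inequality [Mau16] bounds the Rademacher complexity of an $L$-Lipschitz function of several coordinates by $\sqrt2L$ times the sum of the complexities of the coordinates. After symmetrization with signs $e_i$, the expected supremum of the deviation is therefore at most
$$\mathrm{poly}(1/\gamma)\Big(\mathbb E\Big\|\frac1n\sum e_iX_i'\Big\|+\mathbb E\Big\|\frac1n\sum e_iX_i'X_i'^\top\Big\|+\frac1{\sqrt n}\Big).$$
By matrix Bernstein this is at most $\mathrm{poly}(1/\gamma)\sqrt{d\log d/n}$. Markov's inequality gives (d).

Suppose also that the solver for (Pack) succeeds. Item 1 follows from feasibility and (a). Let $S_0$ be the clean points given to the solver. Define $\omega'=1$ on $S_0$ and $\omega'=(1-2\xi)\omega$ elsewhere. By (b), $\omega'$ is feasible. Near-optimality of $\omega$ then gives
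$$\sum_{S_0}(1-\omega_i)-4\xi n\le\sum_i(\omega_i'-\omega_i)\le2\xi n.$$
So at most $12\xi n$ points of $S_0$ are dropped, and $|S|\ge(1-\delta-14\xi)n$.

Item 2 now follows from (R1) and (c). For item 3, (d) gives
$$\frac1n\sum_Sq_\gamma(\langle v,X_i\rangle,X_i^\top MX_i)\ge\mathbb Eh(X')-\xi-(\delta+14\xi)\lambda\ge\mathbb Eh(X)-\delta\lambda-\frac{16\xi}{\gamma^2}.$$
Maximize over $\lambda$, noting that $q_\gamma\le\gamma^{-2}$. Then apply (R2) and $16\xi/\gamma^2\le\gamma/2$. $\square$

Next, Gaussian rounding reduces regularity to the two-variable problem of Definition 3.

**Lemma 16.** *If $\delta+\beta<p$ and $\kappa\beta<H_\delta$, there is $k$ such that every design satisfying Assumption 2 with $d\ge4k$ is $(\delta,\beta,k,1/k)$-regular. The first inequality alone gives (R1).*

*Proof.* Suppose not. For each $k$, take a design and a pair $(v,M)$ violating (R1) or (R2), with $M=I/d$ in the first case. Put
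$$Z=\Sigma^{-1/2}X,\qquad v'=\frac{\Sigma^{1/2}v}{\|\Sigma^{1/2}v\|},\qquad M'=\frac{\Sigma^{1/2}M\Sigma^{1/2}}{\operatorname{tr}(\Sigma M)}.$$
Let $t_k=\langle v',Z\rangle$ and $s_k=Z^\top M'Z$. Then $\operatorname{tr}M'=1$, $\|M'\|\le\kappa/k$, and
$$|\langle v,X\rangle|\ge|t_k|/\sqrt\kappa,\qquad X^\top MX\le s_k.\tag{2}$$
Since $\mathbb Et_k^2=\mathbb Es_k=1$, we may pass to a subsequence on which $(t_k,s_k)$ converges in law to some $(t,s)$ and the same condition fails throughout.

*The limit is admissible.* Draw $h\sim\mathcal N(0,M')$ independently of $Z$, and let $u=v'\cos\varphi+h\sin\varphi$. Conditioning on $Z$ shows that $\langle u,Z\rangle$ has the law of $t_k\cos\varphi+\sqrt{s_k}\,g\sin\varphi$. Conditioning on $h$ shows that the law of $\langle u/\|u\|,Z\rangle$ is a mixture of members of $\mathcal C$, so it lies in $\mathcal C$.

Also $\|u\|\to1$ in probability, because $\mathbb E\|h\|^2=1$, $\operatorname{Var}\|h\|^2\le2\kappa/k$ and $\mathbb E\langle v',h\rangle^2\le\kappa/k$. As $\mathcal C$ is closed, $(t,s)$ is admissible.

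*The contradiction.* If (R1) fails, then (2) gives $\mathbb P(|t|>a)\le\delta+\beta$ for every $a>0$. Thus $p\le\delta+\beta$.

If (R2) fails, fix $\gamma>0$ and $\lambda\ge0$. For large $k$ we have $q_{1/k}\ge q_\gamma$, so (2) and weak convergence give
$$\mathbb E\min\{q_\gamma(t/\sqrt\kappa,s),\lambda\}-\delta\lambda\le\beta.$$
Let $\gamma\downarrow0$ by monotone convergence and maximize over $\lambda$. This gives $H_\delta\le\kappa\beta$. Either conclusion contradicts the hypothesis. $\square$

## Appendix A. Proof of Main Theorems

### A.1 Proof of Theorems 8 and 4

The error bound in Theorem 8 follows from Lemmas 13–15, using $Q(0)\le B(\|w^*\|+\sigma)$. The running time follows from Lemma 18, since Algorithm 2 is called $O(Jm/\pi_0)$ times and $m=\mathrm{poly}(k/\gamma)$.

Part 1 of Theorem 4 is Theorem 8 together with Lemma 16 for $\delta=\beta=\eta$. The hypothesis $H_\eta>\kappa\eta$ holds because $H_\eta$ is nonincreasing in $\eta$.

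The inefficient estimator in part 3 minimizes $Q$. Lemma 13 uses only items 1 and 2 of Assumption 9, so its error is at most $B(Q(w^*)+\sigma)\le2B^2\sigma$. The lower bounds are proved in Appendix B. $\square$

### A.2 Proof of Theorem 5

Write $u=t^2$, $\tau_1=\tau-1$ and $\tau_3=\tau-3$. Admissibility requires $\mathbb Eu=\mathbb Es=1$. Put $x=\operatorname{Var}u$, $y=3\operatorname{Var}s$ and $c=\operatorname{Cov}(u,s)$.

With $a=\cos^2\varphi$ and $b=\sin^2\varphi$, the fourth moment condition is $a^2\mathbb Eu^2+6ab\,\mathbb Eus+3b^2\mathbb Es^2\le\tau(a+b)^2$. Equivalently,
$$a^2(\tau_1-x)+b^2(\tau_3-y)+2ab(\tau_3-3c)\ge0.$$
This holds for all $a,b\ge0$ exactly when
$$x\le\tau_1,\qquad y\le\tau_3,\qquad3c-\tau_3\le\sqrt{(\tau_1-x)(\tau_3-y)}.\tag{3}$$

**Lower bound on $H_\delta$.** Two applications of Cauchy–Schwarz give
$$\sqrt3\,c\le\sqrt{xy},\qquad\sqrt{xy}+\sqrt{(\tau_1-x)(\tau_3-y)}\le\sqrt{\tau_1\tau_3}.$$
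With (3), these yield $(3+\sqrt3)c\le\tau_3+\sqrt{\tau_1\tau_3}$, that is, $\mathbb E[us]\le\rho$. If $\mathbb P(\mathcal E)\ge1-\delta$ and $\tau\delta\le1$, then
$$\mathbb E[u/s;\mathcal E]\ge\frac{\mathbb E[u;\mathcal E]^2}{\mathbb E[us]}\ge\frac{(1-\sqrt{\tau\delta})^2}\rho.\tag{4}$$

**An extremal pair.** Let $\lambda=(1+\sqrt{\tau_3/\tau_1})/(1+\sqrt3)\in(0,1)$ and $x=\lambda\tau_1$. Let $u=1+x$ with probability $1/(1+x)$, and $u=0$ otherwise. Set
$$s=1+\sqrt{\tau_3/(3\tau_1)}\,(u-1)>0.$$
Then $y=\lambda\tau_3$ and $c=\lambda\sqrt{\tau_1\tau_3/3}=\rho-1$. So (3) holds, with equality in its last condition. On $\{u>0\}$ we have $s=\rho$. Hence $u/s$ is bounded and has mean $1/\rho$, and $H_0=1/\rho$.

Also $p=1/\tau$. Cauchy–Schwarz gives $\mathbb P(u>0)\ge1/\tau$, and equality holds for $s=1$ and $u\in\{0,\tau\}$.

**Part 1.** Apply Lemma 16, Section A.1 and Appendix B with $\delta=0$. The thresholds in $\beta=\eta/(1-\eta)$ are $1/\tau$ and $1/(\kappa\rho)$.

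**Part 2.** The lower bound on $\eta_{\rm comp}$ follows from (4) and $\tau\le3\rho$. The upper bound follows from $H_\eta\le(1-\eta)/\rho$.

If $\tau=3$, then (3) says precisely that $s=1$ and $\operatorname{Var}u\le2$. By Cauchy–Schwarz, an event of probability $\eta$ carries at most $\eta+\sqrt{2\eta(1-\eta)}$ of the mean of $u$. For $\eta\le1/3$, a nonnegative two-point law attains this. So $H_\eta=1-\eta-\sqrt{2\eta(1-\eta)}$ on $[0,1/3]$, and solving $H_\eta=\kappa\eta$ gives the formula. $\square$

### A.3 Proof of Corollary 6

Take $k=1$, $\delta=\beta=1/(5\kappa\tau)$ and $\gamma=1/(100\kappa\tau)$. Let $t=\langle v,X\rangle$, $s=X^\top MX$ and $a=\mathbb Et^2\in[1/\kappa,1]$. Paley–Zygmund gives $\mathbb P(|t|\ge\gamma)\ge0.9/\tau$, which implies (R1).

Cauchy–Schwarz along each eigenvector of $M$ gives $\mathbb E[t^2s]\le\tau a$. If $\mathbb P(\mathcal E)\ge1-\delta$, then
$$\mathbb E[\min(t^2,1/\gamma);\mathcal E]\ge a(1-\sqrt{\tau\delta}-\gamma\tau)\ge0.54a.$$
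As in (4), $\mathbb E[q_\gamma(t,s);\mathcal E]\ge(0.54)^2a/(\tau+\gamma)\ge\beta+\gamma$. This is (R2), so Theorem 8 applies with $k=1$. $\square$

## Appendix B. Lower Bound

Throughout, $g_\perp$ is an independent standard Gaussian vector in $v^\perp$, and $\epsilon\sim\mathcal N(0,\sigma^2)$.

### B.1 The statistical threshold

Take an admissible pair with $\mathbb P(t\ne0)<\delta+\beta$. The design $X=tv+\sqrt s\,g_\perp$ satisfies Assumption 2. The models $w^*=\pm Rv$ give the same label whenever $t=0$. Each remaining point has a twin, with the same $X$ and $\epsilon$ and the label of the other model.

In the augmented model the adversary inserts every twin. In the corrupted model it replaces each such point by its twin with probability $1/2$. Both strategies stay within budget with probability $1-o(1)$ as $n\to\infty$. The shuffled data have the same law under the two models, and every estimate is at distance at least $R$ from one of $\pm Rv$. $\square$

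### B.2 The computational threshold

**Lemma 17.** *Let $(t,s)$ be admissible. Let $\mathcal E$ be an event on which $t^2/s$ is bounded, with $\mathbb E[t^2/s;\mathcal E]<\kappa\beta$. For $R\ge\sigma>0$, there are laws $P_0$ and $P_v$, for unit $v$, of $(X,Y)$ and auxiliary variables such that:*

1. *Under $P_v$, the law of $(X,Y)$ is within total variation distance $\max\{1-\mathbb P(\mathcal E),\beta\}$ of a law $\mathcal D_v$ satisfying Assumption 2 with $w^*=Rv$. If $\mathbb P(\mathcal E)=1$, it dominates $\mathcal D_v/(1+\beta)$.*
2. *The functions $L_v=dP_v/dP_0-1$ satisfy $|\mathbb E_{P_0}[L_vL_{v'}]|\le\chi\langle v,v'\rangle^4$, where $\chi=O(R/\sigma)$ does not depend on $d$.*

*Proof.* **The clean law.** For a small angle $\varphi>0$, let $\mathcal D_v$ be the law of
$$X=\frac{t\cos\varphi+\sqrt s\,g\sin\varphi}{\sqrt\kappa}\,v+\sqrt s\,g_\perp,\qquad Y=R\langle v,X\rangle+\epsilon.$$
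Here $\Sigma=I-(1-1/\kappa)vv^\top$. Every unit marginal of $\Sigma^{-1/2}X$ is distributed as $t\cos\varphi'+\sqrt s\,g\sin\varphi'$ for some $\varphi'$. So Assumption 2 holds.

Restrict to $\mathcal E$, and call $(t,s,Y)$ the *tag* of a point. Its law does not depend on $v$. If $s=0$, then $t=0$ and $X=0$. If $s>0$, write $X=\sqrt s\,(av+g_\perp)$, where
$$a=a_0+\zeta g,\qquad a_0=\frac{t\cos\varphi}{\sqrt{\kappa s}},\qquad\zeta=\frac{\sin\varphi}{\sqrt\kappa}.$$
Given the tag, $a$ is Gaussian with variance $\omega^2=(\zeta^{-2}+R^2s/\sigma^2)^{-1}$. Write its conditional mean as $\sqrt{1-\omega^2}\,b$. Given $(t,s)$, this mean is distributed as $\mathcal N(a_0,\zeta^2-\omega^2)$.

**The outliers.** Fix a small $\gamma>0$ and put $m=b^2+\gamma(1+b^2)$. We want a measure $\nu$ of mass $m$ with
$$\int x\,d\nu=-b,\qquad\int x^2d\nu=1+m-b^2,\qquad\int x^3d\nu=-b^3.$$
For $\nu/m$, this prescribes a mean of size at most $1/\gamma$, a third moment of size at most $|b|$, and the variance
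$$(m+1)(m-b^2)/m^2\in[\gamma/2,\,2/\gamma].$$
For any $\lambda$, there is a law with mean $0$, variance $1$ and third moment $\lambda$ supported on the roots of $x^2-\lambda x-1$. So $\nu$ exists, with two atoms of size $O_\gamma(1+|b|)$.

Adding a unit atom at $b$ to $\nu$ and normalizing gives a law with first three moments $0,1,0$. The smoothing $x\mapsto\sqrt{1-\omega^2}\,x+\omega g$ preserves these moments. It also turns the atom at $b$ into the clean conditional law of $a$.

For each unit of clean mass with $s>0$, add outlier mass $m$ with the same tag, taking $X=\sqrt s\,(av+g_\perp)$ with $a$ drawn from the smoothed $\nu/m$. The total added mass is
$$\beta_0\le(1+\gamma)\frac{\mathbb E[t^2/s;\mathcal E]/\kappa+\zeta^2}{1-\zeta^2}+\gamma,$$
which is below $\beta$ for small $\gamma$ and $\zeta$. If $\mathbb P(\mathcal E)+\beta_0<1$, pad with mass at $X=0$ and the all-zero tag. Otherwise normalize. This defines $P_v$ and proves item 1.

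**Correlations.** Let $P_0$ have the same law of tags, with $X\sim\mathcal N(0,sI)$ given the tag. When $s=0$ we have $L_v=0$. When $s>0$ we have $1+L_v=h(\langle v,X\rangle/\sqrt s)$, where $h$ is the conditional density of $a$ under $P_v$ relative to $\mathcal N(0,1)$.

The normalized Hermite coefficients $\hat h_1,\hat h_2,\hat h_3$ vanish. Therefore
$$\big|\mathbb E_{P_0}[L_vL_{v'}\mid\text{tag}]\big|=\Big|\sum_{j\ge4}\hat h_j^2\langle v,v'\rangle^j\Big|\le\langle v,v'\rangle^4\,\mathbb E_g[h(g)^2].$$
For $\omega\le1$, the relative density of $\mathcal N(\mu,\omega^2)$ has second moment
$$\frac{e^{\mu^2/(2-\omega^2)}}{\omega\sqrt{2-\omega^2}}\le\frac{e^{\mu^2}}\omega.$$
By convexity, $(1+m)\,\mathbb E_g[h(g)^2]\le e^{C_\gamma(1+b^2)}/\omega$ for a constant $C_\gamma$. The factor $1+m$ bounds the density of the new law of tags relative to the clean one.

Choose $\zeta$ small in terms of $C_\gamma$. Since $a_0$ is bounded on $\mathcal E$, the expectation of $e^{C_\gamma b^2}$ given $(t,s)$ is then uniformly bounded. Finally, $1/\omega\le1/\zeta+R\sqrt s/\sigma$ and $\mathbb Es=1$. Averaging over tags proves item 2. $\square$

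**Choosing the pair.** In the corrupted model, take $\eta_{\rm comp}<\eta'<\beta<\eta$. Some admissible pair has $\mathsf T_{\eta'}[t^2/s]<\kappa\beta$. Let $\mathcal E$ be the event of probability $1-\beta$ on which $t^2/s$ is smallest. The ratio is bounded on $\mathcal E$, because $\beta>\eta'$ and $\mathsf T_{\eta'}$ is finite. So Lemma 17 applies.

In the augmented model of Theorem 5, use the extremal pair of Section A.2, with $\mathcal E$ the whole space and $\beta=\eta/(1-\eta)$.

**From correlations to queries.** This step is the standard argument of [FGR+17]. By Hoeffding's inequality for random sign vectors, there is a set $\mathcal V$ of $\lfloor\exp(d^c/8)\rfloor$ unit vectors whose pairwise inner products have size at most $d^{(c-1)/2}$. Let $\vartheta=d^{-1+2c}$. Since $\chi=O(d^c)$, distinct $v,v'\in\mathcal V$ satisfy $|\mathbb E_{P_0}[L_vL_{v'}]|\le\vartheta^2/2$ for large $d$.

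Suppose that the expectation of a query under $P_v$ exceeds its expectation under $P_0$ by more than $\vartheta$, for $r$ vectors $v\in\mathcal V$. Summing over these vectors and applying Cauchy–Schwarz,
$$r^2\vartheta^2\le\mathbb E_{P_0}\Big(\sum_vL_v\Big)^2\le r\chi+r^2\vartheta^2/2.$$
So $r\le2\chi/\vartheta^2\le d^2$. The same bound holds for negative deviations and for $-\mathcal V$.

Let the oracle answer according to $P_0$ whenever this is valid. Fix the algorithm's randomness and run it on the $P_0$ answers. After $\exp(d^c/9)$ queries, those answers are valid for both $P_v$ and $P_{-v}$ for a $1-o(1)$ fraction of $v\in\mathcal V$. The output is at distance at least $R$ from one of $\pm Rv$. So the failure probability on a random instance is at least $1/2-o(1)$, which proves SQ-hardness. $\square$

## Appendix C. Fast Implementation

**Lemma 18.** *Under item 1 of Assumption 9, Algorithm 2 can be run in time $\mathrm{poly}(k/\gamma)\tilde O(nd)$. With probability at least $1-1/n$, all shifts $\mu_j$ and scores $s_i$ meet their specifications. The final Gaussian vector is generated using a matrix within $n^{-2}$ of $F_N^{1/2}$ in spectral norm.*

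*Proof.* Each $K_j$ is a weighted sum of the $X_iX_i^\top$, so it can be applied to a vector in time $O(nd)$. Also $0\preceq K_j\preceq LI$ with $L=\alpha NB=\mathrm{poly}(1/\gamma)\log d$.

The function $\sqrt{f'(x)}=(1+e^{-x})^{-1/2}$ is analytic and bounded by $1$ on the strip $|\operatorname{Im}x|\le\pi/2$. Chebyshev approximation therefore gives, for each $\mu$, a polynomial $P_\mu$ in $K_j$ of degree $O(L\log(nL))$ with
$$\|P_\mu-f'(K_j-\mu I)^{1/2}\|\le n^{-2}.$$

Apply $P_\mu$ to $O(\xi^{-2}\log n)$ fresh Gaussian vectors. By the Johnson–Lindenstrauss lemma, this estimates $\|P_\mu\|_F^2$ and every $\|P_\mu X_i\|^2$ within a factor $e^{\pm\xi/16}$, except with probability $n^{-10}$. Since $\|X_i\|^2\le d/\xi$, the polynomial contributes additive errors of $O(1/(\xi n))$. These are negligible compared with $\xi\gamma$.

To find $\mu_j$, scan $\mu=0,\xi/8,2\xi/8,\dots$ and stop when the estimated trace is at most $ke^{\xi/2}$. The true trace is at least $d/2\ge2k$ at $\mu=0$, and it is below $1$ at $\mu=L+\log d$. Its logarithm is $1$-Lipschitz in $\mu$. So the scan stops after $O((L+\log d)/\xi)$ steps, at a point where the trace lies in $[k,(1+\xi)k]$.

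Take $s_i=e^{\xi/4}(\gamma+\hat x_i/\hat T)$, where $\hat x_i$ and $\hat T$ are the estimates of $X_i^\top F_jX_i$ and $\operatorname{tr}F_j$. These scores meet their specification. Finally, generate $z$ as $g\bar G$ plus $P_{\mu_N}$ applied to a standard Gaussian vector. A union bound over all the sketches completes the proof. $\square$
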